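\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{bm}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\Lam}{\bm{\Lambda}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{A Short Convergence Proof for Approximate Message Passing with Unitary Transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing with unitary transformation (UT-AMP) estimates a vector $\mb{x}$ from noisy measurements of $\mb{A}\mb{x}$. A theorem of Guo and Xi states that it converges for every matrix $\mb{A}$ when the priors are Gaussian. Their proof freezes the variances and finds the eigenvalues of a block matrix, separately for square, tall and fat $\mb{A}$. In this work, we give a short proof that needs no eigenvalues: after a rescaling, each iteration acts on pairs $(u,z)$ of scalars as a contraction in the norm $\max\{|u|,|z|,|u-z|\}$.

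The proof covers the recursion analyzed by Guo and Xi for all matrices, prior means, prior variances and initial values. That recursion uses the elementwise posterior mean exactly when the prior variances are equal. We also show that, if the variances are unequal and the elementwise posterior mean is used instead, the convergence statement is false.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{pproximate} message passing (AMP) \cite{dmm}, \cite{gamp} is a low-cost iterative method for the linear model
\begin{equation}
\mb{y}=\mb{A}\mb{x}+\mb{n}. \label{model}
\end{equation}
Here the real or complex $M\times N$ matrix $\mb{A}$ and the vector $\mb{y}$ are given, the unknown $\mb{x}$ has independent entries, and $\mb{n}$ is white Gaussian noise of variance $\sigma^2>0$. The behavior of AMP is well understood for large i.i.d. Gaussian matrices, but for other matrices it can diverge.

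Rangan, Schniter, Fletcher and Sarkar \cite{rsfs} studied this problem for Gaussian priors. They showed that the variances computed by AMP always converge, whereas the estimates may need damping, in an amount that depends on the singular values of $\mb{A}$. Guo and Xi \cite{gx} started from a factorization $\mb{A}=\mb{U}\Lam\mb{V}$, with $\mb{U},\mb{V}$ unitary and $\Lam$ rectangular diagonal, and ran a form of AMP on
\begin{equation}
\mb{r}=\mb{U}^H\mb{y}=\Lam\mb{V}\mb{x}+\mb{U}^H\mb{n}. \label{ut}
\end{equation}
Their main theorem says that the resulting algorithm, UT-AMP, converges for every $\mb{A}$ under Gaussian priors, with no damping. UT-AMP, now also called UAMP, has since been applied to sparse Bayesian learning \cite{sbl} and to bilinear recovery \cite{bil}, where the theorem is quoted from \cite{gx}. We know of no proof other than the original one. That proof refers to \cite{rsfs} for the convergence of the variances and then treats them as constant. It factors the characteristic polynomial of an $(M+N)\times(M+N)$ matrix through a perturbed Schur complement, in the three cases $M=N$, $M>N$ and $M<N$, and bounds the real and the complex roots.

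In this work, we replace that computation by a triangle inequality. If the estimate is divided by its current variance, UT-AMP splits into $N$ recursions in two scalars each, and one fixed norm makes all of them contractions at every iteration. The variances therefore need not be frozen, the shape of $\mb{A}$ plays no role, and no result from the literature is required.

Several ingredients come from earlier work. The use of singular vector coordinates and the parameters $\alpha$ and $\beta_i$ are taken from \cite{gx}. Our monotonicity argument for the variance is a scalar counterpart of \cite[Theorem~1]{rsfs}. Polyhedral norms are a standard tool for the stability of time-varying linear systems \cite{bt}, \cite{swmwk}. What we add is the choice of variables and of the norm, together with an example that marks the limit of the theorem.

Notations: Vectors and matrices are set in boldface, and $c_i$ or $[\mb{c}]_i$ is entry $i$ of $\mb{c}$. We write $\mb{c}./\mb{d}$ for entrywise division, $\Diag(\cdot)$ for the diagonal matrix with the given entries, and $(\cdot)^H$ for the conjugate transpose. The index $t$ counts iterations. The diagonal entries of $\Lam$ are $\lambda_i$, and we set $\lambda_i=0$ for $\min\{M,N\}<i\le N$.

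\section{UT-AMP with Scalar Gain and Vector Gain}

Throughout, the prior of $x_i$ is Gaussian with an arbitrary mean $\mu_i$ and an arbitrary variance $v_i\in(0,\infty)$. Algorithm~\ref{alg} writes out UT-AMP for these priors. In the notation of \cite[Algorithm~3]{gx}, $\tau_t=\tau_x^t$, $\mb{D}_t=\Diag(\bm{\tau}_s)$, $\gamma_t=1/\tau_q$ and $\mb{h}^t=\mb{q}/\tau_q+\bm{\mu}./\mb{v}$. In this form the algorithm is defined even for $\mb{A}=\mb{0}$.

\begin{algorithm}
\caption{UT-AMP with Gaussian Priors}\label{alg}
Choose any $\tau_0>0$ and any $\mb{x}^0$, and let $\mb{s}^{-1}=\mb{0}$.

For $t=0,1,2,\dots$

1. $\mb{D}_t=(\tau_t\Lam\Lam^H+\sigma^2\mb{I})^{-1}$

2. $\mb{s}^t=\mb{D}_t(\mb{r}-\Lam\mb{V}\mb{x}^t+\tau_t\Lam\Lam^H\mb{s}^{t-1})$

3. $\gamma_t=\frac1N\sum_{i=1}^N|\lambda_i|^2/(\tau_t|\lambda_i|^2+\sigma^2)$

4. $\mb{h}^t=\gamma_t\mb{x}^t+\mb{V}^H\Lam^H\mb{s}^t+\bm{\mu}./\mb{v}$

5. $\tau_{t+1}=\frac1N\sum_{i=1}^N(\gamma_t+1/v_i)^{-1}$

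6. $\mb{x}^{t+1}=\tau_{t+1}\mb{h}^t$
\end{algorithm}

Line 6 multiplies $\mb{h}^t$ by a \emph{scalar gain}. This is the update for which Guo and Xi prove their theorem, with arbitrary $\bm{\mu}$ and $\mb{v}$; see the first line of \cite[Eqn.~(16)]{gx}. Their description of UT-AMP for general priors uses the elementwise posterior mean, which here is the \emph{vector gain} update
\begin{equation}
x_i^{t+1}=(\gamma_t+1/v_i)^{-1}h_i^t,\qquad i=1,\dots,N. \label{vg}
\end{equation}
The two updates are not distinguished in \cite{gx}. By Line 5 they are identical when $v_1=\dots=v_N$. For unequal variances they differ, and we will see that Line 6 always gives convergence while (\ref{vg}) does not.

\section{Decoupled UT-AMP and Its Convergence}

\subsection{Derivation of the Decoupled Form}

Define the length-$N$ vectors
\begin{equation}
\mb{u}^t=\Lam^H\mb{s}^{t-1},\qquad \mb{z}^t=\mb{V}\mb{x}^t/\tau_t \label{uz}
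\end{equation}
(Line 5 keeps $\tau_t$ positive) and the scalars
\begin{equation}
\beta_{i,t}=\frac{\tau_t|\lambda_i|^2}{\tau_t|\lambda_i|^2+\sigma^2},\qquad
\alpha_t=\tau_t\gamma_t=\frac1N\sum_{i=1}^N\beta_{i,t}. \label{ab}
\end{equation}
Line 2 then reads
\begin{equation}
\mb{s}^t=\mb{D}_t\mb{r}+\tau_t\mb{D}_t\Lam(\mb{u}^t-\mb{z}^t). \label{s}
\end{equation}
For any $M$ and $N$, we have $\tau_t\Lam^H\mb{D}_t\Lam=\Diag(\beta_{1,t},\dots,\beta_{N,t})$. Multiplying (\ref{s}) by $\Lam^H$ and Line 6 by $\mb{V}/\tau_{t+1}$ therefore gives, for $i=1,\dots,N$,
\begin{equation}
\begin{aligned}
u_i^{t+1}&=\beta_{i,t}(u_i^t-z_i^t)+[\Lam^H\mb{D}_t\mb{r}]_i,\\
z_i^{t+1}&=u_i^{t+1}+\alpha_t z_i^t+[\mb{V}(\bm{\mu}./\mb{v})]_i.
\end{aligned}\label{dec}
\end{equation}

\subsection{Convergence of the Iterates}

\begin{thm}[{\cite[Theorem 1]{gx}}]\label{main}
For every matrix $\mb{A}$, every observation $\mb{y}$, all Gaussian priors and every initialization, the sequences $\tau_t$, $\mb{s}^t$ and $\mb{x}^t$ generated by UT-AMP (Algorithm~\ref{alg}) converge.
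\end{thm}
\begin{proof}
The proof is given in Appendix~\ref{appA}.
\end{proof}

Theorem~\ref{main} includes the update (\ref{vg}) with equal prior variances. The one remaining reading of \cite[Theorem~1]{gx} is the update (\ref{vg}) with unequal variances. We do not prove the theorem in that reading, because it is false.

\begin{prop}\label{cex}
If Line 6 is replaced by (\ref{vg}), there are a $10\times10$ matrix $\mb{A}$, Gaussian priors with unequal variances, a noise variance and an initialization for which $\mb{x}^t$ is unbounded whenever $y_1\ne0$.
\end{prop}
\begin{proof}
An example is given in Appendix~\ref{appB}.
\end{proof}

\textbf{Remarks} (none is needed for the proofs):
\begin{itemize}
\item Suppose that all $v_i$ equal $v$. The posterior mean $\hat{\mb{x}}$ for model (\ref{model}) and the vector $\hat{\mb{s}}=(\mb{r}-\Lam\mb{V}\hat{\mb{x}})/\sigma^2$ satisfy the normal equations $\hat{\mb{x}}/v=\mb{V}^H\Lam^H\hat{\mb{s}}+\bm{\mu}/v$. Since $1/\tau_{t+1}=\gamma_t+1/v$, the pair $(\hat{\mb{s}},\hat{\mb{x}})$ is fixed by Lines 2, 4 and 6 at every $t$. The errors $\mb{s}^{t-1}-\hat{\mb{s}}$ and $\mb{x}^t-\hat{\mb{x}}$, transformed as in (\ref{uz}), thus obey (\ref{dec}) without the terms in square brackets. By (\ref{contr}), they shrink at every iteration by the factor $\rho<1$ in (\ref{rho}). Hence $\mb{x}^t=\hat{\mb{x}}+O(\rho^t)$.

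\item For unequal variances, the limit in Theorem~\ref{main} need not be the posterior mean. To obtain the posterior mean, write $\mb{x}=\mb{S}\mb{x}'$ with $\mb{S}=\Diag(\sqrt{v_1},\dots,\sqrt{v_N})$ and run UT-AMP for $\mb{x}'$ with the matrix $\mb{A}\mb{S}$. All prior variances are then $1$, and the previous remark applies.

\item The dependence of the convergence speed on $\alpha$, noted in \cite{gx}, is also easy to recover. Let $\alpha$ and $\beta_i$ be the limits in (\ref{ab}). The limit of the matrix in (\ref{aff}) has trace $\alpha$ and determinant $\alpha\beta_i$. Its eigenvalues therefore lie in $[0,\alpha]$ if they are real, and have modulus $\sqrt{\alpha\beta_i}$ otherwise. Since $\alpha\le\beta_{\max}=\max_i\beta_i$, the largest modulus over all $i$ is $\sqrt{\alpha\beta_{\max}}$. This value should replace the bound $\alpha$ stated in \cite{gx}, where a square root is missing from Eqn.~(33).
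\end{itemize}

\section{Conclusion}
In this work, the convergence of UT-AMP for Gaussian priors has been reduced to one inequality for a $2\times2$ matrix, valid at every iteration and for every $\mb{A}$. For equal prior variances, the same inequality gives geometric convergence to the posterior mean. For unequal variances, the theorem holds with the scalar gain analyzed by Guo and Xi and fails with the vector gain.

\appendices
\section{Proof of Theorem \ref{main}}\label{appA}

\textbf{Step 1: The variance.} By Line 3, $\gamma_t$ is a nonincreasing function of $\tau_t$. By Line 5, $\tau_{t+1}$ is a decreasing function of $\gamma_t$. So $\tau_{t+1}=f(\tau_t)$ for a fixed nondecreasing $f$, and the sequence $\tau_t$ is monotone. It lies in $(0,T]$ with $T=\max\{\tau_0,v_1,\dots,v_N\}$, so it converges. Hence $\mb{D}_t$, $\alpha_t$ and $\beta_{i,t}$ converge too, and by (\ref{ab}),
\begin{equation}
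\alpha_t,\ \beta_{i,t}\in[0,\rho],\qquad
\rho=\max_j\frac{T|\lambda_j|^2}{T|\lambda_j|^2+\sigma^2}<1. \label{rho}
\end{equation}

\textbf{Step 2: The contraction.} Fix $i$ and let $\bm{\xi}^t$ be the column vector $(u_i^t,z_i^t)$. Then (\ref{dec}) has the form
\begin{equation}
\bm{\xi}^{t+1}=\mb{L}_t\bm{\xi}^t+\mb{c}^t,\qquad
\mb{L}_t=\begin{bmatrix}\beta_{i,t}&-\beta_{i,t}\\ \beta_{i,t}&\alpha_t-\beta_{i,t}\end{bmatrix}, \label{aff}
\end{equation}
where $\mb{L}_t$ and $\mb{c}^t$ have limits $\mb{L}$ and $\mb{c}$ by Step 1. Give $\mathbb{C}^2$ the norm
\begin{equation}
\|(u,z)\|=\max\{|u|,\,|z|,\,|u-z|\}.
\end{equation}
With $\alpha=\alpha_t$ and $\beta=\beta_{i,t}$, the image $(u',z')$ of $(u,z)$ under $\mb{L}_t$ satisfies
\begin{gather}
u'=\beta(u-z),\qquad z'-u'=\alpha z, \label{two}\\
z'=\beta u+(\alpha-\beta)z=\alpha u+(\beta-\alpha)(u-z). \label{third}
\end{gather}
In one of the two expressions in (\ref{third}), both coefficients are nonnegative and their sum is $\max\{\alpha,\beta\}\le\rho$. So each of $|u'|$, $|z'-u'|$ and $|z'|$ is at most $\rho\|(u,z)\|$, that is,
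\begin{equation}
\|\mb{L}_t\bm{\xi}\|\le\rho\|\bm{\xi}\|\quad\text{for all $t$ and all $\bm{\xi}\in\mathbb{C}^2$}. \label{contr}
\end{equation}

\textbf{Step 3: The limit.} The matrix $\mb{L}$ also satisfies (\ref{contr}), so $\bm{\xi}^*=\mb{L}\bm{\xi}^*+\mb{c}$ has a solution. The error $e_t=\|\bm{\xi}^t-\bm{\xi}^*\|$ obeys
\begin{equation}
e_{t+1}\le\rho e_t+\|(\mb{L}_t-\mb{L})\bm{\xi}^*+\mb{c}^t-\mb{c}\|,
\end{equation}
and the last term tends to zero. As $\rho<1$, the sequence $e_t$ is bounded, and $\limsup e_t\le\rho\limsup e_t$ forces $e_t\to0$. This holds for each $i$, so $\mb{u}^t$ and $\mb{z}^t$ converge. Therefore $\mb{x}^t=\tau_t\mb{V}^H\mb{z}^t$ converges, and so does $\mb{s}^t$ by (\ref{s}). \hfill$\square$

\section{Proof of Proposition \ref{cex}}\label{appB}

Take $M=N=10$, $\mb{A}=\Lam=\Diag(1,0,\dots,0)$, $\mb{U}=\mb{V}=\mb{I}$ and $\sigma^2=1$. Let $\bm{\mu}=\mb{0}$, $v_1=8$ and $v_2=\dots=v_{10}=20/41$, and start from $\tau_0=1$ and $\mb{x}^0=\mb{0}$. If $\tau_t=1$, then $\gamma_t=1/20$ and
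\begin{equation}
\tau_{t+1}=\frac1{10}\Big(\frac{40}{7}+9\cdot\frac{10}{21}\Big)=1,
\end{equation}
so $\tau_t=1$ for all $t$. The first entries of Line 2 and of (\ref{vg}) are $s_1^t=(y_1-x_1^t+s_1^{t-1})/2$ and $x_1^{t+1}=(2x_1^t+40s_1^t)/7$, that is,
\begin{equation}
\begin{bmatrix}s_1^t\\ x_1^{t+1}\end{bmatrix}
=\begin{bmatrix}1/2&-1/2\\ 20/7&-18/7\end{bmatrix}
\begin{bmatrix}s_1^{t-1}\\ x_1^{t}\end{bmatrix}
+\begin{bmatrix}1/2\\ 20/7\end{bmatrix}y_1.
\end{equation}
The fixed point is $(y_1/9,\,8y_1/9)$. The matrix has trace $-29/14$ and determinant $1/7$, so its eigenvalues are $-2$ and $-1/14$. Matching the values $x_1^0=0$ and $x_1^1=20y_1/7$ gives
\begin{equation}
x_1^t=\frac{8y_1}{81}\Big(9-10(-2)^t+(-1/14)^t\Big),
\end{equation}
which is unbounded for every $y_1\neq0$. \hfill$\square$

\end{document}
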